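\documentclass[reqno,a4paper,10pt]{amsart}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\begin{center}
\LARGE Nonlocality of Markovian Forward-Backward Systems with Analytic Nonlinearity
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent\textbf{Abstract.} {\small We ask whether the driver of a finite horizon forward-backward stochastic differential equation can be changed in one part of the state space without affecting the solution in another. We assume nondegenerate uncontrolled noise, classical decoupling fields, and coefficients analytic in the backward variables near the common terminal value. The change has the form $R(x,y,z)\phi(x)$ with $R$ injective at that value. For a one dimensional state the answer is negative for every continuous $\phi\not\equiv0$: the two trajectories coincide with probability zero. Moreover, the rate at which the two decoupling fields and their derivatives merge at a given state, as the horizon is approached, gives exactly the distance to the support of $\phi$, unless the boundary is closer. In higher dimensions, for additive noise and smooth coefficients, every change enclosed by a spherical shell of observation is detected. The proofs turn the nonlinear parabolic system into a wave equation with memory by means of Brownian first passage laws. As an application, for the controlled stochastic logistic equation with a quadratic control cost minimized inside the control interval, the optimal feedback on any interval of states near the horizon determines the state reward everywhere, up to a constant.}

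\section{\textbf{Introduction}}

\noindent This paper is concerned with localization of Forward-Backward Stochastic Differential Equations (FBSDE in short). If two forward equations have the same locally Lipschitz coefficients in a region, their solutions agree until they leave it. This is the usual way of passing from Lipschitz to polynomial coefficients. A backward equation in the sense of Pardoux and Peng \cite{PP} is solved by conditional expectations, so it feels also the states which the realized trajectory never visits. It is conceivable, however, that the contributions of these states cancel.

\medskip
\noindent The question comes from the paper of Maslowski and Veverka \cite{MV} on the discounted maximum principle. To solve the Hamiltonian system of the controlled logistic equation, they pass to a finite horizon with zero terminal condition and cut off the state variable in the driver. Their Consistency theorem (Section 6.1 of the arXiv version) asserts that the solutions for two cut-off levels coincide on the event that the state stays below a smaller level. We will see that they coincide with probability zero. For these particular cut-offs this is to be expected, since one of them dominates the other. What we ask is whether \emph{any} cut-off is consistent. Can an oscillating change of the driver at distant states be invisible near the current one? Equivalently, in control terms, can two different rewards lead to the same optimal behaviour on a whole range of states?

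\medskip
\noindent Through the decoupling field of Ma, Protter and Yong \cite{MPY}, this is an inverse problem for a semilinear parabolic system. Only one solution is observed, and it is known in the whole space only at the initial time. The parabolic Carleman method originating in Bukhgeim and Klibanov \cite{BK} needs the solution at a positive time. For data at the initial time, Klibanov \cite{K} and Imanuvilov and Yamamoto \cite{IY} proved uniqueness for linear equations with time independent coefficients. They use the integral transform between heat and wave equations associated with Reznitskaya and Kannai \cite{Ka}, which relies on both of these restrictions. General nonlinear terms have been recovered from infinitely many boundary measurements (Kian and Uhlmann \cite{KU}, Feizmohammadi, Kian and Uhlmann \cite{FKU}). Unique continuation was applied to backward equations by Bourguin and Schwarz \cite{BS}, in the study of densities.

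The closest results we know are those of Roques and Cristofol \cite{RC} and Cristofol, Garnier, Hamel and Roques \cite{CGHR}. They determine coefficients of one dimensional reaction-diffusion equations from Cauchy data at one point. Their coefficients are piecewise analytic, so that a difference of two of them has locally one sign and the Hopf lemma applies. Infinitely many oscillations, which are the difficulty in our question, are thereby excluded.

\medskip
\noindent The contribution of the paper has two parts. First, the transform to a wave equation is extended to systems which are analytic in the solution and its gradient. The point is that mixtures of Brownian first passage distribution functions are stable both under the Duhamel operator and under pointwise multiplication. Second, this representation is used to exclude cancellations. Let $w(\tau,x)$ be the difference of the two decoupling fields at time $\tau$ before the horizon. In one dimension, under (H1)--(H5) below and if the boundary is at infinite distance, we prove
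\begin{equation}\label{eq:intro}
\limsup_{\tau\to0_+}\,2\tau\log\big(|w(\tau,x)|+|\partial_xw(\tau,x)|\big)=-\dist(x,\supp\phi)^2
\end{equation}
for every continuous $\phi$, the distance being measured by $dx/\sigma(x)$. This is a nonlinear counterpart of the local Borg--Marchenko theorem of Simon \cite{S}, and a form of Varadhan's asymptotics \cite{V} which needs no positivity. It implies that consistency fails almost surely. It also removes piecewise analyticity from \cite{RC,CGHR} for polynomial reaction terms and interior observation points. In several dimensions we obtain a weaker quantitative statement, for changes enclosed by the region of observation.

\medskip
\noindent The problem and the assumptions are formulated in the second section. The third section gives the representation of the decoupling field, and the fourth contains the main results. Two examples follow in the fifth section, the first of which shows that invisible changes do exist on infinite time horizon. The last section treats the logistic equation.

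\section{Formulation of the problem}

\subsection{Preliminaries}
Let $W$ be a standard $\R^n$-valued Wiener process on $(\Omega,\mathcal F,\mathbf P)$ with its augmented filtration, and fix $T>0$. All Euclidean norms are denoted by $|\cdot|$, and $\nabla$, $\Delta$ act in the state variable. For a bounded vector valued function $\Phi$ on an interval $(0,\varepsilon)$ we define its \emph{Gaussian order}
\[
\ord\Phi=\sup\big\{\ell\ge0:\ \Phi(\tau)=O(e^{-\ell^2/2\tau})\text{ as }\tau\to0_+\big\}\in[0,+\infty].
\]
Thus $\limsup_{\tau\to0_+}2\tau\log|\Phi(\tau)|=-(\ord\Phi)^2$, and the order of a sum is at least the smaller of the two orders.

We will use the classical unique continuation theorem (Saut and Scheurer \cite{SS}; for vector valued functions see \cite[Theorem 4.1]{ESS}).
\begin{description}
\item[(UC)] Let $O\subset\R^n$ be a domain and let $w\in C^{1,2}((0,\varepsilon)\times O;\R^m)$ satisfy $|\partial_\tau w-\frac12\Delta w|\le K(|w|+|\nabla w|)$ with $K$ locally bounded. If $w=0$ on $(0,\varepsilon)\times J$ for a nonempty open $J\subset O$, then $w\equiv0$.
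\end{description}

\subsection{Two forward-backward systems}
For $i=1,2$ consider
\begin{align}\label{eq:fbsde}
dX^i_t&=B(X^i_t,Y^i_t,Z^i_t)dt+\sigma(X^i_t)dW_t, & X^i_0&=x_0\in G,\\
-dY^i_t&=g_i(X^i_t,Y^i_t,Z^i_t)dt-Z^i_tdW_t, & Y^i_T&=0,\nonumber
\end{align}
with values in $G\times\R^m\times\R^{m\times n}$, where $G\subset\R^n$ and $\sigma$ is scalar.

The motivating case is the maximization of $\mathbf E\int_0^Te^{-\beta t}(f(X_t,u_t)+f_i(X_t))dt$ subject to $dX_t=b(X_t,u_t)dt+\sigma(X_t)dW_t$. The generalized Hamiltonian of \cite{MV} is then
\[
\mathcal H_i(x,u,y,z)=\langle b(x,u),y\rangle+\sigma(x)Tr(z)+f(x,u)+f_i(x)-\beta\langle x,y\rangle .
\]
If $\widetilde u(x,y)$ maximizes it in $u$, the closed-loop system is \eqref{eq:fbsde} with $B=b(x,\widetilde u)$ and $g_i=(\nabla_x\mathcal H_i)(x,\widetilde u,y,z)$. In particular $g_1-g_2=\nabla(f_1-f_2)$.

Put $\kappa=0$ if $n=1$ and $\kappa=n$ otherwise. We impose the following conditions.
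\begin{description}
\item[(H1)] Either $n=1$, $G$ is an open interval and $\sigma\in C^1(G)$ is positive, or $n\ge2$, $G=\R^n$ and $\sigma\equiv1$.
\item[(H2)] $B,g_1,g_2$ are continuous, and locally Lipschitz in $(y,z)$ locally uniformly in $x$.
\item[(H3)] $g_1-g_2=R(x,y,z)\phi(x)$, where $\phi\in C^\kappa(G;\R^k)$, $R$ is a continuous $m\times k$ matrix function, and $R(x,0,0)$ is injective for every $x\in G$.
\item[(H4)] (Analyticity) For every closed ball $\overline D\subset G$ there is $\eta>0$ such that, for $x\in\overline D$ and all entries of $(y,z)$ in $(-\eta,\eta)$, each of $B,g_1,g_2,R$ is a sum of a series
\[
\sum_\alpha a_\alpha(x)(y,z)^\alpha\quad\text{with}\quad\sum_\alpha\|a_\alpha\|_{C^\kappa(\overline D)}\,\eta^{|\alpha|}<+\infty .
\]
\item[(H5)] (Decoupling fields) We are given $v_i\in C^{1,2}((0,T)\times G;\R^m)$, with $v_i$ and $\nabla v_i$ continuous on $[0,T]\times G$, such that $v_i(0,\cdot)=0$ and
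\[
\partial_\tau v_i=\tfrac12\sigma^2\Delta v_i+\nabla v_i\,B(x,v_i,\sigma\nabla v_i)+g_i(x,v_i,\sigma\nabla v_i).
\]
\end{description}
A solution to \eqref{eq:fbsde} is called \emph{Markovian} if $Y^i_t=v_i(T-t,X^i_t)$ and $Z^i_t=(\sigma\nabla v_i)(T-t,X^i_t)$ on $[0,T]$. Throughout the paper
\[
w=v_1-v_2 .
\]
No growth or boundary conditions are imposed on $v_i$. For $n=1$, the functions $B,g_i,R,\phi$ are merely continuous in $x$.

For $n=1$ we put $\dist(x,x')=|\int_x^{x'}d\xi/\sigma(\xi)|$, and $\dist(x,\partial G)\in(0,+\infty]$ is the distance to the nearer end of $G$. Taking $\int dx/\sigma$ as the new state variable replaces $\sigma$ by $1$ and $B$ by $B/\sigma-\sigma'/2$, and it preserves (H1)--(H5). In the proofs of Sections 3 and 4 we therefore assume that $\sigma\equiv1$, so that the distance is Euclidean and
\begin{equation}\label{eq:pde}
\partial_\tau v_i=\tfrac12\Delta v_i+F_i(x,v_i,\nabla v_i),\qquad F_i=g_i+zB,\qquad F_1-F_2=R\phi .
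\end{equation}
The functions $F_i$ have the properties stated in (H2) and (H4).

\begin{remark}
A common terminal condition $Y_T=\xi(X_T)$ with $\xi\in C^{\kappa+2}$ is reduced to ours by passing to $Y-\xi(X)$. Time dependence of $B,g_i,R$ is included by adjoining $T-t$ to $Y$ as a further component. In both cases the assumptions refer to the transformed system. The function $\phi$ must not depend on time.
\end{remark}

\section{Representation of the decoupling field by first passage laws}

\noindent For $r\ge0$ let $E_r(\tau)=\mathbf P(|W^1_\tau|\ge r)$, where $W^1$ is the first component of $W$. This is the distribution function of the first passage time of $W^1$ to the level $r$. We have
\begin{equation}\label{eq:E}
\partial_\tau E_r=\tfrac12\partial_r^2E_r=\frac{r\,e^{-r^2/2\tau}}{\sqrt{2\pi\tau^3}},\qquad
E_r(\tau)=\frac2\pi\int_0^{\pi/2}\exp\Big(-\frac{r^2}{2\tau\sin^2\varphi}\Big)d\varphi .
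\end{equation}
The last formula is Craig's \cite{C}; it is the planar Gaussian measure of $\{|x_1|\ge r\}$ written in polar coordinates. It gives, for $\rho\ge0$ and $0<\tau\le\theta$,
\begin{equation}\label{eq:Eineq}
E_{r+\rho}(\theta)\le e^{-r^2/2\theta}E_\rho(\theta),\qquad
E_r(\tau)\le e^{-\frac{r^2}2(\frac1\tau-\frac1\theta)}E_r(\theta).
\end{equation}
For a function $a$ integrable with respect to $E_r(\theta)dr$ we write
\[
\widehat a(\tau)=\int_0^{+\infty}E_r(\tau)a(r)dr,\quad0<\tau\le\theta,\qquad\widehat a(0)=0 .
\]

The next two lemmas are essentially known, and we include their short proofs. The first is an instance of the generalized convolutions of Urbanik \cite{U}, here with an incomplete gamma kernel (Kucharczak \cite{Ku}). The second is the Laplace transform argument used in \cite{S}.

\begin{lemma}[Product formula]\label{l:product}
For $r,r'>0$ put
\[
\Pi(r,r';\rho)=\frac2\pi\,\frac{rr'}{\sqrt{\rho^2-r^2-r'^2}}\Big(\frac1{\rho^2-r^2}+\frac1{\rho^2-r'^2}\Big)\quad\text{if }\rho>\sqrt{r^2+r'^2},
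\]
and $\Pi=0$ otherwise. Then $E_rE_{r'}=\int\Pi(r,r';\rho)E_\rho\,d\rho$ and $\int\Pi(r,r';\rho)d\rho=1$.
\end{lemma}

\begin{proof}[\bf Proof:]
With $\rho^2=r^2+r'^2/\sin^2\varphi$, formula \eqref{eq:E} yields
\[
E_{r'}\partial_\tau E_r=\frac2\pi\int_0^{\pi/2}\frac r\rho\,\partial_\tau E_\rho\,d\varphi,\qquad
|d\varphi|=\frac{r'\rho\,d\rho}{(\rho^2-r^2)\sqrt{\rho^2-r^2-r'^2}} .
\]
Add the same identity with $r,r'$ interchanged and integrate in time from $0$. The second claim follows by letting $\tau\to+\infty$.
\end{proof}

\begin{lemma}[Order of a mixture]\label{l:order}
Let $a\in L^1(E_r(\theta)dr)$ and $\ell>0$. Then $\ord\widehat a\ge\ell$ if and only if $a=0$ a.e. on $(0,\ell)$.
\end{lemma}

\begin{proof}[\bf Proof:]
Sufficiency follows from \eqref{eq:Eineq}. Conversely, put $A(u)=u^{-1/2}\int_0^{\sqrt u}a(r)dr$. By Fubini's theorem,
\[
\sqrt{2\pi\tau}\;\widehat a(\tau)=\int_0^{+\infty}e^{-u/2\tau}A(u)du ,
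\]
the integral being absolutely convergent. Let $0<u_0<\ell^2$. The entire function $s\mapsto\int_0^{u_0}e^{s(u_0-u)}A(u)du$ is of exponential type and bounded on $\{\operatorname{Re}s\le0\}$. By the assumption it is bounded on the positive half-line too. The Phragm\'en--Lindel\"of theorem in the two remaining quadrants shows that it is bounded, hence constant. The constant is its limit at $-\infty$, which is zero. So $A=0$ on $(0,u_0)$.
\end{proof}

Let $\mathcal X=C_0(\R)$ if $n=1$ and $\mathcal X=H^n(\R^n)$ if $n\ge2$. After multiplication by a constant, the norm of $\mathcal X$ is submultiplicative and dominates the supremum norm. Let $\mathcal E_\theta$ be the Bochner space of functions $a:\R_+\to\mathcal X$ with
\[
\|a\|_\theta=\int_0^{+\infty}E_r(\theta)\|a(r)\|_{\mathcal X}\,dr<+\infty ,
\]
and define
\[
(a\circ a')(\rho)=\iint\Pi(r,r';\rho)\,a(r)a'(r')\,dr\,dr' .
\]
By Lemma \ref{l:product}, $\|a\circ a'\|_\theta\le\|a\|_\theta\|a'\|_\theta$ and $\widehat{a\circ a'}=\widehat a\,\widehat{a'}$. By Lemma \ref{l:order} the map $a\mapsto\widehat a$ is injective, so $\circ$ is commutative and associative. Moreover, $\widehat a$ is continuous on $[0,\theta]\times\R^n$ and $|\widehat a|\le\|a\|_\theta$.

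We use $\circ$ also for scalar functions of $r$. Since $\Pi$ is homogeneous of degree $-1$, the powers of the constant function $\mathbf 1$ are monomials. Comparing transforms, with $\widehat{\mathbf 1}=\sqrt{2\tau/\pi}$, we find
\begin{equation}\label{eq:powers}
\mathbf 1^{\circ j}(r)=c_jr^{j-1},\qquad c_j=\frac{j(2/\pi)^{j/2}}{\mathbf E|W^1_1|^j},\qquad c_2=\frac4\pi,\qquad c_j^{1/j}\to0 .
\end{equation}
Consequently, if $j$ functions are continuous and bounded in norm by $M$ on $[0,\ell]$, their product is bounded there by $M^jc_j\ell^{j-1}$. It is also continuous, because
\[
(a\circ a')(\rho)=\rho\iint\Pi(r,r';1)a(\rho r)a'(\rho r')\,dr\,dr' .
\]
Finally, for scalar $a\ge0$ and every nonincreasing weight $\omega\ge0$,
\begin{equation}\label{eq:memory}
\sup_{[0,\ell]}\mathbf 1\circ a\le\frac{4\ell}\pi\sup_{[0,\ell]}a,\qquad
\int_0^\ell\omega\,(\mathbf 1\circ a)^2dr\le\frac{4\ell^2}\pi\int_0^\ell\omega\,a^2dr .
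\end{equation}
The first inequality follows from \eqref{eq:powers}. For the second, the Cauchy--Schwarz inequality gives $(\mathbf 1\circ a)(\rho)^2\le\frac{4\rho}\pi\iint\Pi(r,r';\rho)a(r)^2dr\,dr'$. One then integrates against $\omega(\rho)d\rho$, using $r,r'\le\rho$ and $\int\Pi\,d\rho=1$.

\medskip
Now fix an open ball $D$ with $\overline D\subset G$ and a function $\chi\in C_c^\infty(G)$ equal to $1$ on $\overline D$. By (H4) there is $\eta>0$ such that, when the entries of $(y,z)$ lie in $(-\eta,\eta)$,
\[
\chi F_i=\sum_\alpha a_{i,\alpha}(x)(y,z)^\alpha,\qquad\sum_\alpha\|a_{i,\alpha}\|_{\mathcal X}\,\eta^{|\alpha|}<+\infty .
\]
Let $\mathcal K_\theta$ be the set of vectors $Q$ with $m(1+n)$ components in $\mathcal E_\theta$, each of norm at most $\eta/2$. For $Q\in\mathcal K_\theta$ put $F_i[Q]=\sum_{|\alpha|\ge1}a_{i,\alpha}Q^{\circ\alpha}$. This map is bounded and Lipschitz on $\mathcal K_\theta$, with constants independent of $\theta$, and
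\begin{equation}\label{eq:calculus}
\chi F_i(x,\widehat Q)=a_{i,0}+\widehat{F_i[Q]} .
\end{equation}

\begin{theorem}[Representation]\label{t:repr}
Let (H1)--(H5) hold and $\sigma\equiv1$. For $\theta$ small enough there are functions $N_i(r,x)$, $i=1,2$, such that $Q_i=(N_i,\nabla N_i)\in\mathcal K_\theta$, both $Q_i$ and $F_i[Q_i]$ are continuous in $r\ge0$ with values in $\mathcal X$, and
\begin{equation}\label{eq:wave}
\partial_r^2N_i-\Delta N_i=2F_i[Q_i],\qquad N_i(0,\cdot)=0,\qquad\partial_rN_i(0,\cdot)=2a_{i,0}
\end{equation}
in the mild sense. For every $x\in D$,
\begin{equation}\label{eq:repr}
\ord\Big((v_i,\nabla v_i)(\cdot,x)-\widehat{Q_i}(\cdot,x)\Big)\ge\dist(x,\partial D).
\end{equation}
\end{theorem}

\noindent Solving a nonlinear evolution equation in a convolution algebra dual to $1/\tau$ is an idea familiar from Borel summation, see Costin and Tanveer \cite{CT}. The choice of the functions $E_r$ is what produces the wave operator here.

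\begin{proof}[\bf Proof:]
We omit the index $i$. Let $\mathsf s(r)=\sin(r\sqrt{-\Delta})/\sqrt{-\Delta}$. The operators $\mathsf s(r)$, $\partial_r\mathsf s(r)$ and $\partial_{x_j}\mathsf s(r)$ are strongly continuous on $\mathcal X$, with norms at most $r$, $1$ and $1$. For $n=1$ this follows from d'Alembert's formula and for $n\ge2$ from Plancherel's theorem. Given $S_0$ with components in $\mathcal X$ and $S$ with components in $\mathcal E_\theta$, put
\begin{equation}\label{eq:mild}
N(r)=2\mathsf s(r)S_0+2\int_0^r\mathsf s(r-\rho)S(\rho)d\rho .
\end{equation}
This is the mild solution of $\partial_r^2N-\Delta N=2S$ with $N(0)=0$ and $\partial_rN(0)=2S_0$. By \eqref{eq:Eineq}, for $\theta\le1$,
\begin{align*}
\|(N,\nabla N)\|_\theta&\le C\int_0^{+\infty}(1+r)e^{-r^2/2\theta}dr\;\big(\|S_0\|_{\mathcal X}+\|S\|_\theta\big)\\
&\le C'\sqrt\theta\,\big(\|S_0\|_{\mathcal X}+\|S\|_\theta\big).
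\end{align*}
Hence, for small $\theta<T$, the map which sends $Q$ to $(N,\nabla N)$ with $S_0=a_0$, $S=F[Q]$ is a contraction of $\mathcal K_\theta$. Its fixed point solves \eqref{eq:wave} and is continuous in $r$ by \eqref{eq:mild}. By \eqref{eq:powers} the series $F[Q]$ converges uniformly on bounded $r$-intervals, so it is continuous as well.

For $\tau<\theta$ we use $\partial_\tau E_r=\frac12\partial_r^2E_r$, test in $x$ and integrate by parts twice in $r$. There are no boundary terms at infinity, since $\|N(r)\|_{\mathcal X}+\|\partial_rN(r)\|_{\mathcal X}\le C(1+r)/E_r(\theta)$. As $E_0=1$, we obtain in the sense of distributions
\[
\partial_\tau\widehat N=\tfrac12\partial_rN(0)+\tfrac12\widehat{\partial_r^2N}=\tfrac12\Delta\widehat N+a_0+\widehat{F[Q]} .
\]
Since $\widehat Q=(\widehat N,\nabla\widehat N)$, identity \eqref{eq:calculus} shows that $\widehat N$ solves \eqref{eq:pde} in $(0,\theta)\times D$ with zero initial value. Now \eqref{eq:repr} follows from Lemma \ref{l:apriori} below, applied to $v-\widehat N$.
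\end{proof}

\begin{lemma}[A priori estimate]\label{l:apriori}
Let $D'$ be the open ball with centre $x$ and radius $L$. Let $\Phi$ and $\nabla\Phi$ be continuous on $[0,\theta]\times D'$, let $\Phi(0,\cdot)=0$, and suppose that the distribution $\partial_\tau\Phi-\frac12\Delta\Phi$ is a function bounded by $K(|\Phi|+|\nabla\Phi|)$. Then $\ord(\Phi,\nabla\Phi)(\cdot,x)\ge L$.
\end{lemma}

\begin{proof}[\bf Proof:]
Let $x=0$, $\ell<L$ and $\mu>1$. Multiplying $\Phi$ by a cut-off equal to $1$ on the ball of radius $\ell$, we may assume that $\Phi$ has compact support in space and
\[
|\partial_\tau\Phi-\tfrac12\Delta\Phi|(\tau,\xi)\le K(|\Phi|+|\nabla\Phi|)(\tau,\xi)+C\,\mathbf 1_{\{|\xi|\ge\ell\}} .
\]
For $\lambda>0$ put $M_\lambda=\sup_{\tau,\xi}e^{-\mu\lambda^2\tau/2-\lambda|\xi|}(|\Phi|+|\nabla\Phi|)(\tau,\xi)$. Duhamel's formula with the heat kernel $p_s$ gives $M_\lambda\le I_\lambda(KM_\lambda+Ce^{-\lambda\ell})$, where, by scaling,
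\[
I_\lambda=\int_0^{+\infty}\!\!\int_{\R^n}(p_s+|\nabla p_s|)(\xi)\,e^{\lambda|\xi|-\mu\lambda^2s/2}d\xi\,ds=\frac{C_1}{\lambda^2}+\frac{C_2}\lambda .
\]
The constants are finite because $\mu>1$. So $M_\lambda\le e^{-\lambda\ell}$ for large $\lambda$. The choice $\lambda=\ell/(\mu\tau)$ gives $(|\Phi|+|\nabla\Phi|)(\tau,0)\le e^{-\ell^2/2\mu\tau}$ for small $\tau$. Let $\ell\nearrow L$ and $\mu\searrow1$.
\end{proof}

\subsection{Stability under a change of the driver}
We now subtract the two representations. Put $N=N_1-N_2$, $Q=(N,\nabla N)$, $S_0=a_{1,0}-a_{2,0}$ and $S=F_1[Q_1]-F_2[Q_2]$, so that \eqref{eq:mild} holds.

\begin{corollary}\label{c:diff}
For every $\ell>0$ there is $C$ such that, for $x\in D$ and $0\le r\le\ell$,
\begin{equation}\label{eq:diff}
|\phi(x)|\le C|S_0(x)|,\qquad|S(r,x)|\le C\Big(|S_0(x)|+|Q(r,x)|+(\mathbf 1\circ|Q|)(r,x)\Big).
\end{equation}
If $x\in D$, $\ell\le\dist(x,\partial D)$ and $\ord w(\cdot,x)\ge\ell$, then $N(\cdot,x)=0$ on $[0,\ell]$. The same holds with $\nabla w$ and $\nabla N$ in place of $w$ and $N$.
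\end{corollary}

\begin{proof}[\bf Proof:]
On $\overline D$ we have $S_0=R(x,0,0)\phi$, so the first inequality follows from (H3) and compactness. Write
\[
S=\big(F_1[Q_1]-F_1[Q_2]\big)+\big(F_1[Q_2]-F_2[Q_2]\big).
\]
On $D$ the second bracket is $\big(\sum_{|\alpha|\ge1}R_\alpha Q_2^{\circ\alpha}\big)\phi$, where $R_\alpha$ are the Taylor coefficients of $R$. By \eqref{eq:powers} it is bounded by $C|\phi|$.

In the first bracket the terms with $|\alpha|=1$ are bounded by $C|Q|$. For $|\alpha|=j\ge2$, the difference $Q_1^{\circ\alpha}-Q_2^{\circ\alpha}$ telescopes into $j$ products, each with one factor from $Q$ and $j-1$ factors from $Q_1,Q_2$. If $M$ bounds the latter on $[0,\ell]$, then
\[
|Q_1^{\circ\alpha}-Q_2^{\circ\alpha}|\le jM^{j-1}c_{j-1}\ell^{j-2}\,(\mathbf 1\circ|Q|).
\]
These bounds are summable against $\|a_{1,\alpha}\|_{\mathcal X}$, since $c_j^{1/j}\to0$. This proves \eqref{eq:diff}. The last two claims follow from \eqref{eq:repr} and Lemma \ref{l:order}.
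\end{proof}

\section{Nonlocality of the FBSDE}

\noindent We first treat a one dimensional state, where the influence of the change is determined exactly. Then we pass from the fields to the trajectories, and finally to several dimensions.

\begin{theorem}[Exact order]\label{t:order}
Let (H1)--(H5) hold with $n=1$, and let $x\in G$. For every finite $\ell$ with $0<\ell\le\dist(x,\partial G)$ the following statements are equivalent:
\begin{enumerate}
\item $\phi(x')=0$ whenever $\dist(x,x')<\ell$,
\item $\ord(w,\partial_xw)(\cdot,x)\ge\ell$.
\end{enumerate}
In particular, \eqref{eq:intro} holds if $\dist(x,\supp\phi)<\dist(x,\partial G)$, and it always holds if $\dist(x,\partial G)=+\infty$.
\end{theorem}

\begin{proof}[\bf Proof:]
Let the given point be $0$, take any $L<\ell$ and put $D=(-L,L)$. Under (1) we have $F_1=F_2$ on $D$, so Lemma \ref{l:apriori} applies to $w$. Letting $L\nearrow\ell$ we get (2).

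Assume (2). By Corollary \ref{c:diff}, $N(r,0)=\partial_xN(r,0)=0$ for $0\le r\le L$. By d'Alembert's formula, $N$ is of class $C^1$ and the functions $P^\pm=\frac12(\partial_rN\pm\partial_xN)$ are given by
\begin{equation}\label{eq:dal}
P^\pm(r,x)=S_0(x\pm r)+\int_0^rS\big(\rho,x\pm(r-\rho)\big)d\rho .
\end{equation}
Both vanish at $x=0$ for $r\le L$. We estimate them in the triangle $x,r\ge0$, $x+r\le L$, treating $x$ as the evolution variable. Put
\[
\mu(x)=\sup_{0\le r\le L-x}|S(r,x)|,\qquad I(x)=\int_0^x\mu(\xi)d\xi .
\]
From $P^+(r+x,0)=0$ and \eqref{eq:dal} we obtain
\[
P^+(r,x)=-\int_0^xS(r+x-\xi,\xi)d\xi .
\]
Thus $|P^+(r,x)|\le I(x)$. Taking $r=0$ gives the key bound
\begin{equation}\label{eq:key}
|S_0(x)|\le I(x).
\end{equation}
Similarly, using $P^-(r-x,0)=0$ in the first case,
\[
P^-(r,x)=\begin{cases}\int_0^xS(r-x+\xi,\xi)d\xi,&r\ge x,\\[1mm]
S_0(x-r)+\int_{x-r}^xS(r-x+\xi,\xi)d\xi,&r<x .\end{cases}
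\]
All the points at which $S$ is evaluated lie in the triangle. With \eqref{eq:key} we get $|P^-(r,x)|\le I(x)$ in both cases. Since $N(0,x)=0$, it follows that $|Q(r,x)|\le2(1+L)I(x)$ in the triangle.

Now \eqref{eq:diff}, \eqref{eq:memory} and \eqref{eq:key} yield $\mu(x)\le CI(x)$ on $[0,L)$. By Gronwall's lemma $I=0$, so $S_0=0$ and $\phi=0$ on $[0,L)$. The interval $(-L,0]$ is treated by reflection, and $L<\ell$ was arbitrary.
\end{proof}

\begin{corollary}[Identification from one state]\label{c:ident}
Let (H1)--(H5) hold with $n=1$. If $w(\tau,x_1)=\partial_xw(\tau,x_1)=0$ for some $x_1\in G$ and all $\tau$ in some interval $(0,\varepsilon)$, then $\phi\equiv0$ on $G$.
\end{corollary}

\begin{proof}[\bf Proof:]
By Theorem \ref{t:order}, $x_1$ lies in a component $O$ of $G\setminus\supp\phi$. Equation \eqref{eq:pde} gives $\partial_x^2w(\tau,x_1)=0$. Hence $w\mathbf 1_{\{x>x_1\}}$ and $w\mathbf 1_{\{x<x_1\}}$ are of class $C^{1,2}$, and by (UC) both vanish on $(0,\varepsilon)\times O$. If $O$ had an endpoint $x_2\in G$, then $w$ and $\partial_xw$ would vanish at $x_2$ for $\tau<\varepsilon$. Theorem \ref{t:order} would give $x_2\notin\supp\phi$, a contradiction. So $O=G$.
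\end{proof}

\begin{theorem}[Failure of consistency]\label{t:path}
Let (H1)--(H5) hold with $n=1$ and $\phi\not\equiv0$. Let $(X^i,Y^i,Z^i)$, $i=1,2$, be Markovian solutions to \eqref{eq:fbsde}. Then for every $t_0\in[0,T)$,
\[
\mathbf P\Big((X^1_t,Y^1_t)=(X^2_t,Y^2_t)\ \text{for all }t\in[t_0,T]\Big)=0 .
\]
\end{theorem}

\begin{proof}[\bf Proof:]
Denote the event by $A$, suppose that $\mathbf P(A)>0$, and write $(X,Y,Z)$ for the first solution. Null sets are discarded without mention. Until it leaves a compact subset of $G$, the process $X$ is a Wiener process with bounded drift. By Girsanov's theorem and exhaustion of $G$, the law of $X_T$ has no atoms and $X$ is not constant on any time interval.

On $A$ the semimartingale $Y^1-Y^2$ vanishes on $[t_0,T]$. Its quadratic variation is constant there, so $Z^1=Z^2$ and its martingale part is constant. Then its drift vanishes too, that is,
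\[
R(X_t,Y_t,Z_t)\phi(X_t)=0,\qquad t\in[t_0,T].
\]
Since $(Y_t,Z_t)\to0$ as $t\to T$, (H3) gives $\phi(X_t)=0$ for all $t$ close to $T$. Therefore $X_T$ belongs to a nondegenerate interval on which $\phi=0$, and hence to the closure of a component of $G\setminus\supp\phi$.

There are countably many components and $X_T$ has no atoms. So we can choose $\omega_-,\omega_+\in A$ such that $X_T(\omega_-)<X_T(\omega_+)$ lie in the same component $O$. Fix $x_1$ strictly between them and put $\gamma_\pm(\tau)=X_{T-\tau}(\omega_\pm)$. For small $\varepsilon<T-t_0$, both curves stay in $O$ and $\gamma_-<x_1<\gamma_+$ on $[0,\varepsilon]$. By the definition of $A$, the function $w$ vanishes on both curves. It thus vanishes on the parabolic boundary of
\[
\Gamma=\{(\tau,x):\ 0\le\tau\le\varepsilon,\ \gamma_-(\tau)\le x\le\gamma_+(\tau)\}.
\]
In $\Gamma$ we have $F_1=F_2$, so for $\tau>0$ and some constant $K$,
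\[
(\partial_\tau-\tfrac12\partial_x^2)|w|^2\le2K|w|(|w|+|\partial_xw|)-|\partial_xw|^2\le(2K+K^2)|w|^2 .
\]
Hence $e^{-(K+1)^2\tau}|w|^2$ cannot attain a positive maximum on $\Gamma$, and $w=0$ there. Corollary \ref{c:ident} at the point $x_1$ gives $\phi\equiv0$, a contradiction.
\end{proof}

\begin{theorem}[Several dimensions]\label{t:multi}
Let (H1)--(H5) hold with $n\ge2$.
\begin{enumerate}
\item Let $0<\ell\le\varrho<\varrho'$. If $\ord w(\cdot,x)\ge\ell$ for all $x$ with $\varrho<|x|<\varrho'$, then $\phi(x)=0$ whenever $\varrho^2-\ell^2\le|x|^2\le\varrho^2$.
\item Let $\phi$ have compact support and let $J$ be a nonempty open subset of the unbounded component of $\R^n\setminus\supp\phi$. If $w=0$ on $(0,\varepsilon)\times J$ for some $\varepsilon>0$, then $\phi\equiv0$.
\end{enumerate}
\end{theorem}

\noindent Once Corollary \ref{c:diff} is available, the proof is the hyperbolic Bukhgeim--Klibanov argument \cite{BK}; see \cite{CLY} for its use with memory terms. We write $\Box=\partial_r^2-\Delta$ and, for $\nu\in(0,1)$,
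\[
\psi(r,x)=\tfrac12(|x|^2-\nu r^2),\qquad\psi_0=\psi(0,\cdot).
\]
In the rest of this section $\|\cdot\|$ is the $L^2$ norm in $(r,x)$ and $\|\cdot\|_0$ the $L^2$ norm in $x$.

\begin{proof}[\bf Proof:]
(1) Let $D$ be the ball of radius $\varrho'+\ell$ about the origin. By Corollary \ref{c:diff}, $N=0$ for $r\le\ell$, $\varrho<|x|<\varrho'$. We restrict $N$ to $r\le\ell$ and redefine $N$, $Q$ and $S_0=\frac12\partial_rN(0,\cdot)$ to be zero for $|x|\ge\varrho'$. Since $S$ is continuous with values in $H^n$, formula \eqref{eq:mild} shows that $N\in H^2((0,\ell)\times\R^n)$. By \eqref{eq:diff},
\[
|\Box N|\le C\big(|S_0|+|Q|+\mathbf 1\circ|Q|\big)\quad\text{a.e.}
\]
The function $\psi$ decreases in $r$. So \eqref{eq:memory} gives, with $C$ independent of $s>0$,
\begin{equation}\label{eq:boxN}
\|e^{s\psi}\Box N\|^2\le C\|e^{s\psi_0}S_0\|_0^2+C\|e^{s\psi}Q\|^2 .
\end{equation}

Take $\delta>\delta'>\frac12(\varrho^2-\nu\ell^2)$, noting that the last number is positive. Let $\zeta$ be a smooth function which equals $0$ on $(-\infty,\delta']$ and $1$ on $[\delta,+\infty)$. Then $\Phi=\zeta(\psi)N$ has compact support in $\{0\le r<\ell,\ \psi>0\}$, and $\Phi=N$ where $\psi\ge\delta$. We apply Lemma \ref{l:carleman} below to the components of $\Phi$. The set $\{\psi<\delta\}$ contributes $O(se^{2s\delta})$ to each term, hence
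\[
s^{1/2}\|e^{s\psi_0}S_0\|_0^2+s\|e^{s\psi}Q\|^2\le C\|e^{s\psi}\Box N\|^2+Cse^{2s\delta}.
\]
For large $s$ the right-hand side of \eqref{eq:boxN} is absorbed, and $\|e^{s\psi_0}S_0\|_0^2\le Cse^{2s\delta}$. Letting $s\to+\infty$ shows that $S_0=0$ where $|x|^2>2\delta$. So $\phi=0$ where $2\delta<|x|^2\le\varrho^2$. It remains to let $\delta\searrow\frac12(\varrho^2-\nu\ell^2)$ and $\nu\nearrow1$.

(2) By (UC), $w$ vanishes for $\tau<\varepsilon$ on the whole unbounded component. Apply (1) with $\ell=\varrho$ so large that $\supp\phi\subset\{|x|<\varrho\}$.
\end{proof}

\noindent The following estimate is of a standard type; compare \cite{BBE} for the term at $r=0$.

\begin{lemma}[Carleman estimate]\label{l:carleman}
Let $\Gamma\subset\{r\ge0,\ \psi>0\}$ be compact. There is $C$ such that for all large $s$ and all $\Phi\in H^2((0,+\infty)\times\R^n)$ supported in $\Gamma$ with $\Phi(0,\cdot)=0$,
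\[
s^{1/2}\|e^{s\psi_0}\partial_r\Phi(0,\cdot)\|_0^2+s\|e^{s\psi}(\Phi,\nabla\Phi)\|^2\le C\|e^{s\psi}\Box\Phi\|^2 .
\]
\end{lemma}

\begin{proof}[\bf Proof:]
Put $\Theta=e^{s\psi}\Phi$, $q=|x|^2-\nu^2r^2$ and
\[
A_1=\Box\Theta-s^2q\Theta,\qquad A_2=\nu r\,\partial_r\Theta+\langle x,\nabla\Theta\rangle+\tfrac{n-1}2\Theta .
\]
Then $e^{s\psi}\Box\Phi=A_1+2sA_2+(1+\nu)s\Theta$. Integration by parts, with $\Theta(0,\cdot)=0$, gives
\[
\iint A_1A_2=\frac{1-\nu}2\big(\|\partial_r\Theta\|^2+\|\nabla\Theta\|^2\big)+s^2\iint\Big(\frac{1+\nu}2\,q+|x|^2-\nu^3r^2\Big)\Theta^2 .
\]
The last bracket is at least $2\psi$, which has a positive minimum on $\Gamma$. Expanding $\|A_1+2sA_2\|^2$ and absorbing $(1+\nu)^2s^2\|\Theta\|^2$, we get for large $s$
\[
\|A_1\|^2+s\|\partial_r\Theta\|^2+s\|\nabla\Theta\|^2+s^3\|\Theta\|^2\le C\|e^{s\psi}\Box\Phi\|^2 .
\]
Further, $\iint A_1\partial_r\Theta=-\frac12\|\partial_r\Theta(0,\cdot)\|_0^2-s^2\nu^2\iint r\Theta^2$, so that
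\[
s^{1/2}\|\partial_r\Theta(0,\cdot)\|_0^2\le2s^{1/2}\|A_1\|\,\|\partial_r\Theta\|\le\|A_1\|^2+s\|\partial_r\Theta\|^2 .
\]
Since $e^{s\psi}\nabla\Phi=\nabla\Theta-sx\Theta$ and $\partial_r\Theta(0,\cdot)=e^{s\psi_0}\partial_r\Phi(0,\cdot)$, the lemma follows.
\end{proof}

\begin{remark}
For $n\ge2$ we do not decide whether a change outside a ball can be invisible inside it, and we do not prove the exact formula \eqref{eq:intro} or an analogue of Theorem \ref{t:path}. Controls in the diffusion term and nonlinearities violating (H4) are not covered in any dimension.
\end{remark}

\section{Examples}

\noindent The first example shows the role of the terminal time. The second compares Corollary \ref{c:ident} with the known results on reaction-diffusion equations.

\subsection{Example 1 - An invisible change on infinite time horizon}
Let $dX_t=u_tdt+dW_t$, $X_0=0$, $|u_t|\le1$, and maximize
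\[
\mathbf E\int_0^{+\infty}e^{-\beta t}\big(f_i(X_t)-\tfrac12u_t^2\big)dt,\qquad\beta>0 .
\]
For $f_1=0$ the value function and the optimal control are zero. Take a nonzero $V\in C_c^\infty((1,2))$ with $|V'|\le1$ and put
\[
f_2=\beta V-\tfrac12V''-\tfrac12(V')^2 .
\]
Then $V$ is a bounded solution to the Bellman equation for $f_2$. So it is the value function, and $V'$ is the optimal feedback. In particular, the compactly supported function $f_2$ is not zero. The Hamiltonian system is solved by $Y_t=V'(X_t)$, $Z_t=V''(X_t)$, and this solution coincides with the first one, $(W,0,0)$, until $W$ reaches $1$.

Consistency therefore holds for this pair on infinite time horizon. With a finite horizon and $Y_T=0$, the same pair satisfies (H1)--(H5) with $R=1$ and $\phi=-f_2'$, and by Theorem \ref{t:path} consistency fails almost surely.

\subsection{Example 2 - Polynomial reaction-diffusion equations}
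On an open interval $G$ consider
\begin{equation}\label{eq:kpp}
\partial_\tau p=d\,\partial_x^2p+\sum_{l=1}^m\mu_l(x)p^l,\qquad d>0,
\end{equation}
with continuous coefficients $\mu_l$. Let $p^0_1,\dots,p^0_m\in C^2(G)$ be positive and pairwise different at every point. Let $p_j$ be classical solutions with these initial values, with $p_j$ and $\partial_xp_j$ continuous up to $\tau=0$. Let $\widetilde p_j$ be such solutions for continuous coefficients $\widetilde\mu_l$.

The vectors $v_1=(p_j-p_j^0)_j$ and $v_2=(\widetilde p_j-p_j^0)_j$ satisfy (H1)--(H5) with
\[
\sigma=\sqrt{2d},\qquad B=0,\qquad\phi_l=\mu_l-\widetilde\mu_l,\qquad R_{jl}=(y_j+p_j^0(x))^l .
\]
The matrix $R(x,0,0)$ is invertible by Vandermonde's formula. By Corollary \ref{c:ident}, if $(p_j,\partial_xp_j)=(\widetilde p_j,\partial_x\widetilde p_j)$ at one point of $G$ for all $j$ and all small $\tau$, then $\mu_l\equiv\widetilde\mu_l$ for all $l$. If only one coefficient is unknown, one positive initial value suffices, by the same argument.

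For equation \eqref{eq:kpp} and interior points, this extends \cite{RC} and \cite[Theorem 2.1]{CGHR} from piecewise analytic to continuous coefficients. The boundary conditions need not be known, nor be the same. On the other hand, \cite{CGHR} admits observation at the boundary and an additional known reaction term of class $C^1$, which we do not.

\section{Controlled stochastic logistic equation}

\noindent Let $a,b,c,h,\beta,\gamma,\sigma>0$ be constants and $0<u_1<u_2$. Following \cite{MV}, consider
\begin{equation}\label{eq:log}
dX_t=aX_t(1-bX_t)dt+\gamma u_tdt+\sigma X_tdW_t,\qquad X_0=x_0>0,\quad u_t\in[u_1,u_2].
\end{equation}
By variation of constants $X$ is positive, and by comparison with a linear equation $\sup_{t\le T}X_t$ has all moments. Here $G=(0,+\infty)$ and $\dist(x,x')=\sigma^{-1}|\log(x'/x)|$, so the boundary is at infinite distance. For $u_0\in\R$ let $\widetilde u(y)$ be the projection of $u_0+\gamma y/(2h)$ onto $[u_1,u_2]$. It maximizes $\gamma uy-h(u-u_0)^2$ over this interval.

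\subsection{Truncations of the Hamiltonian system}
Take $u_0=0$, which corresponds to the cost $cx^2+hu^2$ of \cite{MV}. For a bounded, nonnegative and locally Lipschitz function $\vartheta$ on $G$ consider
\begin{align}\label{eq:trunc}
dX_t&=aX_t(1-bX_t)dt+\gamma\widetilde u(Y_t)dt+\sigma X_tdW_t, & X_0&=x_0,\\
-dY_t&=\big[(a-\beta)Y_t-2\vartheta(X_t)(abY_t+c)+\sigma Z_t\big]dt-Z_tdW_t, & Y_T&=0 .\nonumber
\end{align}
The truncations used in \cite{MV} are $\vartheta(x)=x\wedge p$, $p\in\mathbb N$.

\begin{proposition}[No two truncations are consistent]\label{p:trunc}
Let $\vartheta_1\not\equiv\vartheta_2$ be as above and let $(X^i,Y^i,Z^i)$ be the corresponding square integrable solutions to \eqref{eq:trunc}. They are Markovian, and $\mathbf P(Y^1=Y^2\text{ on }[t_0,T])=0$ for every $t_0\in[0,T)$. For every $x>0$,
\[
\ord(w,\partial_xw)(\cdot,x)=\sigma^{-1}\inf\big\{|\log(x'/x)|:\ \vartheta_1(x')\ne\vartheta_2(x')\big\}.
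\]
\end{proposition}

\begin{proof}[\bf Proof:]
Given $X^i$, the backward equation is linear, with bounded coefficients and a nonpositive source. Hence $Y^i\le0$ and $\widetilde u(Y^i)=u_1$. So $X^1=X^2$ is the solution to \eqref{eq:log} with the constant control $u_1$. By the Feynman--Kac formula, $Y^i_t=v_i(T-t,X^i_t)$ with $v_i\le0$ bounded and continuous.

On $[0,T]\times[x',x'']$, where $0<x'<x''$, the associated linear equation is uniformly parabolic with Lipschitz coefficients. Its Dirichlet problem with the data $v_i$ has a classical solution, which equals $v_i$ by It\^o's formula. As the initial value is zero, the local Schauder estimates hold up to $\tau=0$ (see \cite[Chapter IV]{LSU}). This gives (H5) and the formula for $Z^i$.

Conditions (H1) and (H2) are clear. Condition (H3) holds with $\phi=\vartheta_1-\vartheta_2$ and $R=-2(aby+c)$, and (H4) holds because $\widetilde u$ is constant near $0$. Apply Theorems \ref{t:order} and \ref{t:path}.
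\end{proof}

\noindent The event that $X$ stays below a large level has probability close to one. So the Consistency theorem of \cite{MV} does not hold as stated, and no other choice of $\vartheta$ in the above class restores it. This affects the pasting construction only. The finite horizon system with $\vartheta(x)=x$ and $\gamma>0$ does have a solution, given by the same linear formula with the control $u_1$.

\subsection{Identification of the reward}
Now let $u_0\in(u_1,u_2)$, so that the feedback is not saturated near the horizon and the system is coupled. Let $f_1,f_2\in C^2(G)$ satisfy $|f_i'(x)|\le C(1+x)$, and maximize
\[
J_i(u(\cdot))=\mathbf E\int_0^Te^{-\beta t}\big(f_i(X_t)-h(u_t-u_0)^2\big)dt
\]
subject to \eqref{eq:log}. No concavity of $f_i$ is assumed.

We use the following standard facts of dynamic programming and parabolic regularity \cite[Chapters IV, V]{FS}, \cite[Chapters IV, V]{LSU}. Since the drift is one-sided Lipschitz on $G$, the value function $V_i(\tau,x)$ is continuous with quadratic growth. It is a viscosity solution to
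\[
\partial_\tau V_i=\tfrac12\sigma^2x^2\partial_x^2V_i+ax(1-bx)\partial_xV_i+\Psi(\partial_xV_i)-\beta V_i+f_i,\qquad V_i(0,\cdot)=0,
\]
where $\Psi(y)=\max_{u\in[u_1,u_2]}\{\gamma uy-h(u-u_0)^2\}$. This equation is semilinear and locally uniformly parabolic, and $\Psi'=\gamma\widetilde u$ is bounded and Lipschitz. Hence $V_i$ and $v_i=\partial_xV_i$ are locally of class $C^{1+\alpha/2,2+\alpha}$ up to $\tau=0$, for some $\alpha>0$. By the verification theorem, the optimal control is $\widehat u^i_t=\widetilde u(v_i(T-t,X^i_t))$.

\begin{proposition}[Identification]\label{p:ident}
The function $f_1-f_2$ is constant on $(0,+\infty)$ under either of the following conditions:
\begin{enumerate}
\item the two optimal feedbacks agree for $t\in(T-\varepsilon,T)$ and $x\in J$, for some $\varepsilon>0$ and some nonempty open interval $J\subset G$,
\item $\mathbf P(\widehat u^1_t=\widehat u^2_t\text{ for all }t\in[0,T])>0$.
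\end{enumerate}
\end{proposition}

\begin{proof}[\bf Proof:]
Differentiating the Bellman equation, we see that $v_i$ satisfy (H5) with
\[
B=ax(1-bx)+\gamma\widetilde u(y),\qquad g_i=(a-\beta)y-2abxy+\sigma z+f_i'(x).
\]
By It\^o's formula the optimal trajectories give Markovian solutions to \eqref{eq:fbsde}. Conditions (H1)--(H4) hold with $R=1$ and $\phi=f_1'-f_2'$, because $\widetilde u$ is affine near $0$. It is also injective there.

Under (1), after shrinking $J$ and $\varepsilon$, injectivity gives $v_1=v_2$ on $(0,\varepsilon)\times J$. Corollary \ref{c:ident} yields $\phi\equiv0$.

On the event in (2), the paths $\log X^i_t-\sigma W_t$ solve the same ordinary differential equation with a locally Lipschitz right-hand side, so $X^1=X^2$. Since $Y^i_t\to0$ as $t\to T$, injectivity gives $Y^1=Y^2$ on $[t_0,T]$ for some rational $t_0<T$ depending on $\omega$. For at least one $t_0$ this happens with positive probability, and Theorem \ref{t:path} yields $\phi\equiv0$.
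\end{proof}

\end{document}
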